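# NUMBER OF TERMS NEEDED BY A DENSITY ESTIMATOR WHEN THE SUPPORT IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

A Lipschitz density on a known bounded interval can be estimated at the optimal rate by a series with about $N^{1/3}$ terms. We find what becomes of this economy when nothing is known about the support. The estimators considered are linear combinations of $m$ sample averages of functions which may be random but do not depend on the sample. The risk is the mean square error at a point, maximized over all points of the line and all densities with Lipschitz constant 1. We determine the minimax risk, with its constant, as $m,N\to\infty$. It is asymptotic to $(2\log 2/\pi^2)\,m^{-1}\log m$ when $m=o(N^{2/3}\log N)$. It is asymptotic to the risk of the best linear estimator if and only if $m\ge(0.405\ldots-o(1))N^{2/3}\log N$. With a nonnegative kernel, the optimal rate requires order $N$ terms. A nonlinear estimator, the minimum of three trigonometric sums with random periods, attains that rate with $O(N^{2/3})$ averages.

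*AMS subject classifications.* Primary 62G07, 62C20; Secondary 41A46, 26D10, 60F15.

*Key words and phrases.* Density estimation, unknown support, minimax risk, random features, Fourier series.

## 1. Introduction.

This paper concerns the length of the formula for a density estimator. Winter [18] studied two estimators built on the Fejér kernel. The first, $\tilde f_N$, presupposes a known bounded interval containing the support. It is a sum of order $N^{1/3}$ terms whose coefficients are sample averages, so the observations need not be kept (see [9]). The second, $f_N^\#$, presupposes nothing about the support, but is a sum of $N$ terms, and [18] closes by observing that it seems to have no shorter form. We ask whether this defect is shared by *every* estimator which does without the support, and how many terms such an estimator needs.

The effect of unbounded support on integrated risk, with no limit on the number of terms, is studied in [8, 14]. Minimax rates for estimation from compressed data are known when the support lies in a given cube [1, 16]. Without such an assumption, one can compress a kernel estimator by random Fourier features [13] and a histogram by hashing [6]. These constructions give upper bounds. We know of no minimax lower bound in that setting which covers arbitrary features.

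We obtain the exact asymptotic minimax risk at a point, over Lipschitz densities, among all estimators of the form (1.1) below. The number of terms needed for mean square error $O(N^{-2/3})$ is of order $N^{2/3}\log N$. The customary random features and the hashed histogram need order $N$, and so does every such estimator whose kernel, like Fejér's, is nonnegative.

An optimal estimator $f_N^*$ is constructed in this section. Its bias and variance are found in Section 2, by means of a sharp inequality for Fourier transforms of Lipschitz densities. Section 3 contains the main result. Section 4 treats nonrandom kernels, nonnegative kernels, and the pointwise Lipschitz condition of [18]. Section 5 treats a nonlinear estimator and its rate of strong consistency.

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with density $f$ on $\mathbf R$. We write
$$\hat g(\xi)=\int g(y)e^{-i\xi y}\,dy,\qquad g^\theta(y)=g(y-\theta),\qquad c_N(\xi)=N^{-1}\sum_{k=1}^N e^{-i\xi X_k}.$$
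The class of densities with Lipschitz constant at most 1 is $\mathcal L$. Its members satisfy $f\le1$. By a change of scale, replacing the Lipschitz constant by $M$ multiplies the minimax risk over $\mathcal L$ by $M$. The triangular density of half-width $w$ and its transform are
$$\Delta_w(y)=w^{-2}(w-|y|)_+,\qquad \hat\Delta_w(\xi)=\Big(\frac{\sin(w\xi/2)}{w\xi/2}\Big)^2 .$$
We put $\kappa=2\pi^{-2}\log2$, and recall that $\int_0^\infty v^{-3}\sin^4v\,dv=\log 2$.

An *$m$-term estimator* is one of the form
$$f_N(x)=\sum_{j=1}^m\bar\varphi_j\,\psi_j(x),\qquad \bar\varphi_j=N^{-1}\sum_{k=1}^N\varphi_j(X_k).\tag{1.1}$$
Here the $\varphi_j,\psi_j$ are real, jointly measurable random functions, independent of the sample, and the $\varphi_j$ are locally integrable. They may depend on $m$ and $N$ in any way. Thus $f_N(x)=N^{-1}\sum_kK(x,X_k)$, with *kernel* $K(x,y)=\sum_j\psi_j(x)\varphi_j(y)$. The risk and the minimax risk are
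$$R(f_N)=\sup_{x\in\mathbf R}\ \sup_{f\in\mathcal L}\mathbf E\,(f_N(x)-f(x))^2,\qquad R_{m,N}=\inf R(f_N),$$
the infimum being over all $m$-term estimators. The same $m$ averages must therefore serve at every $x$. Randomization cannot be dispensed with; see (4.1a).

Our construction starts from the kernel estimator
$$f_N^\circ(x)=N^{-1}\sum_{k=1}^N\Delta_h(x-X_k)=\frac1{2\pi}\int\hat\Delta_h(\xi)c_N(\xi)e^{i\xi x}\,d\xi .$$
For $h,\delta\in(0,1]$ define the weight
$$\rho(\xi)=\min\{h^{-1},\ \delta+(|\xi|-2/\delta)_+\}.$$
With independent Brownian motions $B_1,B_2$, take measurable versions of
$$\begin{aligned}\varphi(y)&=\pi^{-1/2}\int_0^\infty(\hat\Delta_h\,\rho)^{1/2}\,\big(\cos \xi y\,dB_1(\xi)+\sin\xi y\,dB_2(\xi)\big),\\ \psi(x)&=\pi^{-1/2}\int_0^\infty(\hat\Delta_h/\rho)^{1/2}\big(\cos \xi x\,dB_1(\xi)+\sin\xi x\,dB_2(\xi)\big).\end{aligned}$$
These processes are stationary with finite variance, hence a.s. locally integrable, and $\mathbf E\psi(x)\varphi(y)=\Delta_h(x-y)$. Let $(\varphi_j,\psi_j)$, $j\le m$, be independent copies of $(\varphi,\psi)$, and put
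$$f_N^*(x)=m^{-1}\sum_{j=1}^m\bar\varphi_j\,\psi_j(x).\tag{1.2}$$

Approximation of an operator by Gaussian operators of finite rank is due to Mathé [11]; see also Kunsch [10]. Reweighting of frequencies has been used in kernel ridge regression [3]. What is particular to (1.2) is the weight $\rho$, which the next section explains.

## 2. Bias and variance.

Put $s=\mathbf E\psi(x)^2=(2\pi)^{-1}\int\hat\Delta_h/\rho$. Given the sample, $\psi(x)$ and $\bar\varphi$ are centered and jointly Gaussian. Their variances are $s$ and $(2\pi)^{-1}\int\rho\hat\Delta_h|c_N|^2$, and their covariance is $f_N^\circ(x)$. The variance of the product of such a pair is the product of the variances plus the squared covariance. Hence
$$\mathbf E(f_N^*(x)-f(x))^2=\mathbf E(f_N^\circ(x)-f(x))^2+\frac1m\Big\{\frac s{2\pi}\int\rho\,\hat\Delta_h\,\mathbf E|c_N|^2+\mathbf Ef_N^\circ(x)^2\Big\}.\tag{2.1}$$

Let $f\in\mathcal L$ and $H=\sup f$. Since $\int|y|\Delta_h=h/3$ and $\int\Delta_h^2=2/(3h)$,
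$$\mathbf E(f_N^\circ(x)-f(x))^2\le\frac{h^2}9+\frac{2H}{3Nh}.\tag{2.2}$$

The remaining part of (2.1) is controlled by the following lemma. With an unspecified constant, its first assertion is a Gagliardo–Nirenberg inequality (see [4]). We need the best constant, and also the improvement at high frequencies.

**(2.3) LEMMA.** *If $f\in\mathcal L$, then $\int|\xi|\,|\hat f(\xi)|^2d\xi\le8\log2$, with equality for $f=\Delta_1$. Moreover, for $\delta>0$ and $H=\sup f$,*
$$\int(|\xi|-2/\delta)_+|\hat f(\xi)|^2\,d\xi\le(8\log2)(1-H^2)+4\delta .$$

PROOF. Write $\gamma=8\log2$. For $0<\delta\le\infty$ let
$$Q_\delta(g)=\iint_{|x-y|<\delta}\Big(\frac{g(x)-g(y)}{x-y}\Big)^2dx\,dy=\frac1{2\pi}\int|\hat g(\xi)|^2\int_{-\delta}^{\delta}\frac{4\sin^2(\xi v/2)}{v^2}\,dv\,d\xi .$$
The inner integral equals $2\pi|\xi|$ when $\delta=\infty$, and is at least $2\pi|\xi|-8/\delta$ in general. Thus
$$Q_\infty(g)=\int|\xi||\hat g|^2,\qquad Q_\delta(g)\ge\int(|\xi|-2/\delta)_+|\hat g|^2 .$$
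Put $G(g)=\gamma\int g-Q_\delta(g)$.

Call $\tau=w^2\Delta_w^\theta$ a *tent* of height $w$. Its slopes are $\pm1$ and its area is $w^2$. We have
$$Q_\infty(\tau)=8w^2\int_0^\infty v^{-3}\sin^4v\,dv=\gamma w^2,$$
which gives the case of equality. It also shows that
$$D(w):=G(\tau)=w^2\iint_{|x-y|\ge\delta/w}\Big(\frac{\Delta_1(x)-\Delta_1(y)}{x-y}\Big)^2dx\,dy$$
is nonnegative and nondecreasing in $w$. We regard $0$ as a tent of height $0$, with $D(0)=0$. For finite $\delta$ we have $Q_\delta(\tau)\le2\delta\int(\tau')^2=4\delta w$, so $D(w)\ge\gamma w^2-4\delta w$.

For real numbers,
$$(a\vee c-b\vee d)^2+(a\wedge c-b\wedge d)^2\le(a-b)^2+(c-d)^2 .$$
Therefore $G(g\vee\tau)\ge G(g)+G(\tau)-G(g\wedge\tau)$.

Let $g=\tau_1\vee\dots\vee\tau_n$, where $\tau_i$ has base $[a_i,b_i]$ and height $w_i$. After discarding any tent lying under another, we may suppose that both $a_i$ and $b_i$ increase with $i$. Then $(\tau_1\vee\dots\vee\tau_i)\wedge\tau_{i+1}$ is the tent with base $[a_{i+1},b_i]$, or zero. Its height $v_i$ is at most $w_i\wedge w_{i+1}$. By induction,
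$$G(g)\ge\sum_{i\le n}D(w_i)-\sum_{i<n}D(v_i).$$
Let $w_l$ be the largest height. Use $D(v_i)\le D(w_i)$ for $i<l$ and $D(v_i)\le D(w_{i+1})$ for $i\ge l$. This gives $G(g)\ge D(\sup g)$. Consequently, if $g\le f$,
$$Q_\infty(g)\le\gamma,\qquad Q_\delta(g)\le\gamma\big(1-(\sup g)^2\big)+4\delta .$$

Finally, $f$ is the supremum of the tents $(f(q)-|y-q|)_+$ with $q$ rational. So it is an increasing limit of such functions $g$, and Fatou's lemma completes the proof. ∎

Now fix $\delta$, and let $h\to0$ with $Nh^2\to\infty$. For small $h$ we have $\rho\ge1/(2h)$ on $|\xi|\ge1/h$. Since $\hat\Delta_h\le1$ and $\int\hat\Delta_h=2\pi/h$, it follows that
$$s\le\pi^{-1}\log(1/h)+O(1).$$
Also $\mathbf E|c_N|^2\le|\hat f|^2+1/N$ and $\int|\hat f|^2\le2\pi$, so (2.3) gives
$$\frac1{2\pi}\int\rho\,\hat\Delta_h\,\mathbf E|c_N|^2\le\frac{8\log 2}{2\pi}(1-H^2+2\delta)+\frac1{Nh^2}.$$
Lastly, $\mathbf Ef_N^\circ(x)^2=O(1)$. Substitute these bounds in (2.1) and write $a=H^2$. Uniformly in $m$,
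$$R(f_N^*)\le\max_{0\le a\le1}\Big\{\frac{h^2}9+\frac{2a^{1/2}}{3Nh}+\big(1-a+2\delta+o(1)\big)\frac{\kappa\log h^{-2}}m\Big\}.\tag{2.4}$$

Identity (2.1) also holds for the customary choice $\rho\equiv1$. For fixed $f\in\mathcal L$ its last term is then of order $1/(mh)$, so a bandwidth $h\asymp N^{-1/3}$ calls for order $N$ terms.

There is a trigonometric version of $f_N^*$, closer in form to $\tilde f_N$. Draw $\xi_1,\dots,\xi_n$ independently from the density $\hat\Delta_h/(2\pi s\rho)$, and use
$$\frac sn\sum_{j=1}^n\rho(\xi_j)\,\mathrm{Re}\big(c_N(\xi_j)e^{i\xi_jx}\big).\tag{2.5}$$
Given the sample, this has mean $f_N^\circ(x)$ and variance at most $s(2\pi n)^{-1}\int\rho\hat\Delta_h|c_N|^2$. It therefore satisfies (2.4) with $n$ in place of $m$. It has $2n$ real terms.

## 3. Minimax risk.

We show that (2.4), with the best $h$, cannot be improved by any $m$-term estimator. A kernel of finite rank necessarily lets mass placed at one point affect the estimate at remote points. The first lemma bounds this leakage from below, and the other two bound it from above in terms of the risk.

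Fix an $m$-term estimator and a number $R$ with $R(f_N)\le R$ and $0<R<\infty$. For a Lipschitz function $g$ of compact support, put
$$Tg(x)=\int K(x,y)g(y)\,dy,\qquad e(g,x)=Tg(x)-g(x),\qquad\|g\|=\max\Big(\int|g|,\ \mathrm{Lip}\,g\Big).$$
Note that $\sup|g|\le\|g\|$. Let $\mathbf V_f$ denote variance with respect to $X$, with $K$ held fixed. Conditioning on $K$ shows that, for $f\in\mathcal L$ of compact support,
$$\mathbf E\,e(f,x)^2+N^{-1}\,\mathbf E\,\mathbf V_fK(x,X)\le R.\tag{3.1}$$

Suppose $g\ge0$ and $\|g\|\le1$. For large $\theta$, both $\Delta_1^\theta$ and $g+(1-\int g)\Delta_1^\theta$ belong to $\mathcal L$. Hence $(\mathbf Ee(g,x)^2)^{1/2}\le2R^{1/2}$. Splitting a general $g$ into positive and negative parts, we get
$$\big(\mathbf E\,e(g,x)^2\big)^{1/2}\le4R^{1/2}\|g\|.\tag{3.2}$$

The *leakage* of $g$ is
$$S(g)=\limsup_{L\to\infty}S_L(g),\qquad S_L(g)=L^{-2}\int_0^L\!\!\int_0^L\mathbf E\,(Tg^\theta(x))^2\,d\theta\,dx .$$
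By (3.2) the integrand is bounded in terms of $R$ and $\|g\|$. Thus adding or removing, for each $x$, a set of $\theta$ of bounded measure changes $S_L(g)$ by $O(1/L)$. In particular, translating $g$ changes $S_L(g)$ by $O(1/L)$.

The first lemma is a form of the classical inequality between trace, rank and Hilbert–Schmidt norm [17, 2]. That inequality is applied to unbiased random features in [12].

**(3.3) LEMMA.** $\ \big(g(0)-4R^{1/2}\|g\|\big)_+^2\le m\,S(g)$.

PROOF. Fix $K$ and put $Z(x,\theta)=Tg^\theta(x)$. For every $x$, $Z(x,\cdot)$ lies in the span of the $m$ continuous functions $\theta\mapsto\int\varphi_jg^\theta$. Choose a basis $(b_j)$ of their span on $[0,L]$ which is orthonormal in $L_2[0,L]$. Then $Z(x,\theta)=\sum_jd_j(x)b_j(\theta)$ for all $\theta\in[0,L]$. By the Schwarz inequality,
$$\int_0^L|Z(x,x)|\,dx\le\sum_j\Big(\int_0^Ld_j^2\Big)^{1/2}\le\Big(m\int_0^L\!\!\int_0^LZ^2\Big)^{1/2}.$$
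By (3.2), $\mathbf E|Z(x,x)|\ge g(0)-4R^{1/2}\|g\|$. Take expectations, apply Jensen's inequality, divide by $L$, and let $L\to\infty$. ∎

**(3.4) LEMMA.** *Let $\mu$ be a finite measure carried by a compact subset of $(0,\infty)$. If $|\hat g(\xi)|^2\le\int\hat\Delta_w(\xi)^2\mu(dw)$ for all $\xi$, then $S(g)\le\int S(\Delta_w)\,\mu(dw)$.*

PROOF. Let $\chi(y)=\min(1,y,L-y)_+$, and put
$$S_L'(g)=L^{-2}\int_0^L\!\!\int_{\mathbf R}\mathbf E\big(T(\chi g^\theta)(x)\big)^2d\theta\,dx .$$
Outside a set of $\theta$ of bounded measure, $\chi g^\theta$ equals $g^\theta$ for $\theta\in[0,L]$ and vanishes for $\theta\notin[0,L]$. Also $\|\chi g^\theta\|\le2\|g\|$. By (3.2), then, $S_L'(g)=S_L(g)+O(1/L)$. The same holds for $\Delta_w$, uniformly on the support of $\mu$.

The function $\theta\mapsto T(\chi g^\theta)(x)$ is the convolution of the integrable function $\chi K(x,\cdot)$ with $g(-\,\cdot)$. Plancherel's theorem therefore gives $S_L'(g)\le\int S_L'(\Delta_w)\mu(dw)$. The integrands are uniformly bounded, so Fatou's lemma applies to the upper limit. ∎

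The third lemma divides the total mass in two. A part $a$, placed near $x$, produces the usual bias and variance. The rest is scattered far away and produces leakage.

**(3.5) LEMMA.** *For each $a\in[0,1)$ there are numbers $r_N\ge0$, depending only on $a$ and $N$, such that $\liminf N^{2/3}r_N\ge(a/3)^{1/3}$, $r_N\le R$, and*
$$S(\Delta_w)\le\frac{2R}{(1-a)^2}+\frac{R-r_N}{(1-a)w^2}\qquad\text{for all }w>0 .$$

PROOF. Suppose $a>0$, and fix $0<H<a^{1/2}$. Let $p(y)=\min(H,H+b-|y|)_+$, with $b>0$ chosen so that $\int p=a$. Put
$$h=(3H/N)^{1/3},\qquad g=h^2\big(\Delta_h-\Delta_{b/4}^{3b/4}\big).$$
When $h<\min(H,b/4)$, the functions $p\pm g$ are nonnegative, have integral $a$, and have Lipschitz constant 1. Also $g(0)=h$. Define
$$I=\frac{\int g^2}{H-h},\qquad r=\frac{h^2}{1+NI}.$$
As $N\to\infty$, $NI\to2$, and so $N^{2/3}r\to(H^2/3)^{1/3}$. When $h$ is not this small, take $g=0$ and $r=0$. When $a=0$, take $p=g=0$ and $r=0$. In these two cases (3.6) below is immediate from (3.1).

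Fix $x$ and let $n=\lceil(1-a)/w^2\rceil$. Let $\theta_1,\dots,\theta_n$ be independent, uniform on $[0,L]$, and independent of $K$. Put
$$f_0=p^x+\frac{1-a}n\sum_{i=1}^n\Delta_w^{\theta_i},\qquad f_\pm=f_0\pm g^x .$$
With probability $1-O(1/L)$, uniformly in $x$, the $n+1$ summands of $f_0$ have disjoint supports. Then $f_\pm\in\mathcal L$, because $(1-a)/(nw^2)\le1$.

Fix such a configuration and write $z=Tg^x(x)$. We have $\int g=0$, and $f_\pm\ge H-h$ on the support of $g^x$. The Schwarz inequality therefore gives $z^2\le I\,\mathbf V_{f_\pm}K(x,X)$. Averaging (3.1) over the two signs,
$$R\ge\mathbf E\,e(f_0,x)^2+\mathbf E\Big\{(z-h)^2+\frac{z^2}{NI}\Big\}.$$
The minimum over $z$ of the expression in braces is $r$. Hence
$$\mathbf E\,e(f_0,x)^2\le R-r,\tag{3.6}$$
and in particular $r\le R$.

For the other configurations, the left side of (3.6) is bounded independently of $L$ and $x$, by (3.2). So (3.6) remains true, up to $O(1/L)$, when the expectation also extends over the $\theta_i$.

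Given $K$, the variable $e(f_0,x)$ is a constant plus a sum of $n$ i.i.d. terms. Its second moment is at least its variance, which is
$$\frac{(1-a)^2}n\Big\{\frac1L\int_0^Le(\Delta_w^\theta,x)^2d\theta-e(q,x)^2\Big\},\qquad q=\frac1L\int_0^L\Delta_w^\theta\,d\theta .$$
For $L\ge1/w$ we have $q\in\mathcal L$, so that $\mathbf Ee(q,x)^2\le R$. Therefore
$$\frac1L\int_0^L\mathbf E\,e(\Delta_w^\theta,x)^2d\theta\le R+\frac{n(R-r)}{(1-a)^2}+O(1/L).$$

Now $e(\Delta_w^\theta,x)=T\Delta_w^\theta(x)$ unless $|\theta-x|<w$. Average over $x\in[0,L]$, let $L\to\infty$, and use $n\le1+(1-a)/w^2$. This gives the stated bound with $r$ in place of $r_N$. Take for $r_N$ the supremum of $r$ over the choices of $H$. ∎

**(3.7) THEOREM.** *As $m\to\infty$ and $N\to\infty$, in any manner,*
$$R_{m,N}\sim\Phi_{m,N}:=\max_{0\le a\le1}\Big\{\Big(\frac a{3N^2}\Big)^{1/3}+(1-a)\,\frac{2\log2}{\pi^2}\,\frac{\log m}m\Big\}.$$
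*This risk is attained asymptotically by $f_N^*$, with suitable $h$ and $\delta$.*

Explicitly, with $u=\kappa m^{-1}\log m$,
$$\Phi_{m,N}=\begin{cases}(3N^2)^{-1/3},&u\le(9N)^{-2/3},\\[2pt] u+\dfrac2{9Nu^{1/2}},&u\ge(9N)^{-2/3}.\end{cases}$$

PROOF. By passing to subsequences, we may suppose that $N^{2/3}u\to t\in[0,\infty]$. If $t=\infty$, then $\Phi_{m,N}\sim u$. If $t<\infty$, then $N^{2/3}\Phi_{m,N}\to\max F$, where
$$F(a)=(a/3)^{1/3}+(1-a)t,\qquad 0\le a\le1 .$$

*Upper bound.* If $t=\infty$, take $h=\max(m^{-1/2},N^{-1/3})$. The first two terms in (2.4) are $o(u)$, so $R(f_N^*)\le(1+2\delta+o(1))u$.

If $t<\infty$, let $a_0$ maximize $F$. Then $a_0>0$, since $F'(0+)=\infty$. Take $h=cN^{-1/3}$ with $c^3=3a_0^{1/2}$. Eventually $m\ge N^{2/3}$, so $\log h^{-2}\le\log m+O(1)$. By (2.4),
$$\limsup N^{2/3}R(f_N^*)\le\max_{0\le a\le 1}\Big\{\frac{c^2}9+\frac{2a^{1/2}}{3c}+(1-a)t\Big\}+2\delta t .$$
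The function in braces is concave, and has the same value and derivative at $a_0$ as $F$. Its maximum is therefore $F(a_0)$.

In both cases $\delta$ is arbitrary, so $\limsup R_{m,N}/\Phi_{m,N}\le1$.

*Lower bound.* Suppose that, for some $\varepsilon\in(0,1)$ and along a subsequence, there are $m$-term estimators with risk at most $R=(1-\varepsilon)\Phi_{m,N}$. Put $\nu=R^{-1/2}$, which tends to infinity. We apply (3.3) to
$$W=\int_{1/\nu}^1\Delta_v\,dv .$$
Since $W(0)=\log\nu$ and $\|W\|\le\nu$, we have eventually
$$(\log\nu-4)^2\le m\,S(W).\tag{3.8}$$

Integration of $\hat\Delta_v(\xi)$ with respect to $v$ shows that
$$0\le\hat W(\xi)\le\min\big(1,\ \pi/|\xi|,\ 4\nu/\xi^2\big).$$
Fix $\Lambda>1$ and put $\lambda=\int_{1/\Lambda}^\Lambda v^{-3}\sin^4v\,dv$. We claim that
$$\hat W^2\le2\hat\Delta_1^2+\frac{\pi^2}{4\lambda}\int_{2/(\Lambda\nu)}^{2\Lambda}\hat\Delta_w^2\,w\,dw+\frac{8^4}\nu\int_{1/\nu}^{8/\nu}\hat\Delta_w^2\,dw .\tag{3.9}$$
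Each term on the right serves for one range of $\xi$.

- For $|\xi|\le1$, the first term exceeds 1.
- For $1\le|\xi|\le\nu$, the second term equals $\pi^2\lambda^{-1}\xi^{-2}\int_{|\xi|/(\Lambda\nu)}^{\Lambda|\xi|}v^{-3}\sin^4v\,dv$, which is at least $\pi^2/\xi^2$.
- For $|\xi|\ge\nu$, whole periods of $w\mapsto\sin^4(w\xi/2)$ cover at least half of $[1/\nu,8/\nu]$. The mean over a period is $3/8$, so the integral of this function over the interval exceeds $1/\nu$. The third term is therefore at least $16\nu^2/\xi^4$.

Fix $a\in[0,1)$. From (3.9), (3.4) and (3.5),
$$S(W)\le\frac{\pi^2}{4\lambda}\cdot\frac{R-r_N}{1-a}\,\log\nu+CR,$$
where $C$ depends only on $a$ and $\Lambda$. Together with (3.8), this gives
$$R-r_N\ge(1-a)\frac{4\lambda}{\pi^2}\Big\{\frac{(\log\nu-4)^2}{m\log\nu}-\frac{CR}{\log\nu}\Big\}.$$
If $t>0$, then $R\asymp u$, so $\log\nu\sim\frac12\log m$. Consequently
$$(1+o(1))R\ge r_N+(1-a)\frac{\lambda}{\log2}\,u .\tag{3.10}$$
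If $t=0$, then $u=o(R)$, and (3.10) follows from $r_N\le R$.

Divide (3.10) by $\Phi_{m,N}$ and pass to the limit. Then let $\Lambda\to\infty$, so that $\lambda\to\log2$. For every $a\in[0,1)$ we obtain $1-\varepsilon\ge F(a)/\max F$ if $t<\infty$, and $1-\varepsilon\ge1-a$ if $t=\infty$. Both are impossible. ∎

Lemma (3.5) does not use the finiteness of $m$. With (2.2), it shows that $(3N^2)^{-1/3}$ is the asymptotic minimax risk among all linear estimators $N^{-1}\sum_kK(x,X_k)$. This constant, and the optimality of the triangular kernel, go back to Sacks and Ylvisaker [15]. The theorem tells exactly how many terms are needed to reach it.

**(3.11) COROLLARY.** *Let $m=m_N\to\infty$ and $\ell=\liminf m/(N^{2/3}\log N)$. Then $R_{m,N}=O(N^{-2/3})$ if and only if $\ell>0$. Moreover, $R_{m,N}\sim(3N^2)^{-1/3}$ if and only if*
$$\ell\ge\frac{4\cdot3^{1/3}\log2}{\pi^2}=0.405\ldots$$

PROOF. The ratio $\Phi_{m,N}/(3N^2)^{-1/3}$ is a continuous, nondecreasing, unbounded function of $N^{2/3}u$. It equals 1 exactly when $N^{2/3}u\le9^{-2/3}$. Now $u$ decreases in $m$ for $m\ge3$, and $m\sim cN^{2/3}\log N$ gives $N^{2/3}u\to2\kappa/(3c)$. Both assertions follow. ∎

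The threshold does not depend on the Lipschitz constant. The trigonometric sum (2.5) reaches the same risk with twice as many real terms. The lower bound used only densities of compact support, so it does not help to know merely that the support is bounded.

## 4. Other restrictions and hypotheses.

The estimators of [18] have nonrandom, nonnegative kernels, and they are studied under a Lipschitz condition at one point only. Each of these three features raises the number of terms required.

Let $\mathcal L_x$ be the class of densities such that $|f(y)-f(x)|\le|y-x|$ whenever $|y-x|<\pi$. Such densities satisfy $f(x)\le1$. Let $R'(f_N)$ be defined like $R(f_N)$, with $\mathcal L_x$ in place of $\mathcal L$. Then $R'(f_N)\ge R(f_N)$.

**(4.1) THEOREM.**

(a) *Every $m$-term estimator with nonrandom kernel has $R(f_N)\ge\frac14$, which is the risk of the constant $\frac12$.*

(b) *As $m,N\to\infty$, the infimum of $R(f_N)$ over $m$-term estimators with $K\ge0$ is of exact order $\min(m,N)^{-2/3}$.*

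(c) *As $m,N\to\infty$, the infimum of $R'(f_N)$ over all $m$-term estimators is of exact order $N^{-2/3}+m^{-1/2}$.*

By (b), a nonnegative kernel with $m<N$ terms does no better, apart from a constant factor, than discarding all but $m$ observations. In this sense the closing observation of [18] holds for every nonnegative kernel. By (c), under the pointwise condition the optimal rate requires order $N^{4/3}$ terms, more than there are observations.

PROOF. (a) Let $R=R(f_N)<\infty$. By (3.1), $T\Delta_1^{2i}$ is within $R^{1/2}$ of $\Delta_1^{2i}$ in the supremum norm, for $i=1,2,\dots$. These functions therefore form a bounded sequence in a space of dimension at most $m$, with mutual distances at least $1-2R^{1/2}$. Some subsequence converges, so $R\ge\frac14$.

*Lower bounds in* (b) *and* (c). Let $R$ be the risk in question. Lemma (3.5), with $a=\frac12$, shows that $R$ is at least of order $N^{-2/3}$. For the dependence on $m$, we may suppose $R\le1/64$. Put $n=\lfloor R^{-1/2}/8\rfloor$, so that $n\ge R^{-1/2}/16$. Since $\Delta_{1/n}(0)=n$ and $\|\Delta_{1/n}\|=n^2$, Lemma (3.3) gives
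$$n^2\le4m\,S(\Delta_{1/n}).\tag{4.2}$$

In case (b), note that $\sum_{i=0}^{n-1}\Delta_{1/n}^{i/n}\le4n\Delta_2$. Since $K\ge0$,
$$\sum_{i=0}^{n-1}\big(T\Delta_{1/n}^{\theta+i/n}\big)^2\le\Big(\sum_{i=0}^{n-1}T\Delta_{1/n}^{\theta+i/n}\Big)^2\le16n^2\big(T\Delta_2^\theta\big)^2 .$$
Hence $S(\Delta_{1/n})\le16nS(\Delta_2)\le36nR$, by (3.5) with $a=0$. Now (4.2) yields $R^{3/2}\ge1/(2304\,m)$.

In case (c), $\Delta_{1/n}^\theta$ belongs to $\mathcal L_x$ and vanishes at $x$ whenever $|\theta-x|>\pi+1$. Hence $S(\Delta_{1/n})\le R$, and (4.2) yields $R^2\ge1/(1024\,m)$.

*Upper bound in* (b). We use a hashed histogram; compare [6]. Give each cell $[ih,(i+1)h)$ one of $m$ labels, uniformly and independently. Let $K(x,y)=1/h$ if the cells of $x$ and $y$ have the same label, and $K(x,y)=0$ otherwise. This kernel has $m$ terms.

Let $p_i$ be the relative frequencies of the cells. Given the sample, the excess of the estimator over the ordinary histogram has mean at most $1/(mh)$ and variance at most $\sum p_i^2/(mh^2)$. Also $\mathbf E\sum p_i^2\le h+1/N$. The histogram itself has risk at most $h^2+1/(Nh)$. Take $h=\min(m,N)^{-1/3}$.

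*Upper bound in* (c). Use (1.2) with $\rho\equiv1$. Then $s=1/h$, and the expression in braces in (2.1) is at most $2h^{-2}$ for every density. For $f\in\mathcal L_x$, the first term on the right of (2.1) is $O(h^2+1/(Nh))$. Take $h=\max(m^{-1/4},N^{-1/3})$. ∎

## 5. The estimator $f_N^\flat$.

One nonlinear operation removes the obstacles in (4.1b) and (4.1c), as well as the logarithm in (3.11). Making a nonnegative kernel estimator periodic can only increase it, so we take the least of several periodic versions. Taking a minimum of overestimates is the device of the count-min sketch [5]. Hashing by periodization is familiar from sparse Fourier transforms [7].

To avoid the logarithm in the bias of Fejér sums, we use the Jackson kernel
$$J(y)=\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4 .$$
It is a density, and $\hat J$ vanishes off $(-1,1)$. For $\nu\ge1$, let $J_\nu(y)=\nu J(\nu y)$ and $f_N^J(x)=N^{-1}\sum_kJ_\nu(x-X_k)$. By Poisson's formula, the version of $f_N^J$ with period $P$ is
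$$p_N(x;P)=\sum_{l\in\mathbf Z}f_N^J(x+lP)=\frac1P\sum_{|j|<\nu P/2\pi}\hat J\Big(\frac{2\pi j}{\nu P}\Big)\,c_N\Big(\frac{2\pi j}P\Big)e^{2\pi ijx/P}.\tag{5.1}$$
Let $U_1,U_2,U_3$ be independent and uniform on $[1,2]$, drawn once and independently of the sample. Define
$$f_N^\flat(x)=\min_{i\le3}p_N(x;\nu U_i).$$
This estimator is nonnegative and commutes with translations of the sample. By (5.1), it is computed from at most $2\nu^2$ real sample averages.

**(5.2) THEOREM.** *There is an absolute constant $C$ such that $R'(f_N^\flat)\le C(\nu^{-2}+\nu/N)$.*

*In particular, let $\nu=2^j$ for $8^j\le N<8^{j+1}$. Then $f_N^\flat$ uses at most $2N^{2/3}$ averages, and $R'(f_N^\flat)=O(N^{-2/3})$. With this choice, if $f$ is a density and $x$ a point such that $|f(y)-f(x)|\le M|y-x|$ for some $M$ and all $|y-x|<\pi$, then*
$$f_N^\flat(x)-f(x)=O\big(N^{-1/3}(\log N)^{1/2}\big)\quad\text{a.s.}$$

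PROOF. Under the stated condition at $x$,
$$|\mathbf Ef_N^J(x)-f(x)|\le M\int|y|J_\nu(y)\,dy+f(x)\int_{|y|\ge\pi}J_\nu+\sup_{|y|\ge\pi}J_\nu=O(1/\nu).$$
Since $0\le J_\nu\le\nu$, the variance of $J_\nu(x-X)$ is $O(\nu)$. These bounds are uniform over $f\in\mathcal L_x$, so $R'(f_N^J)=O(\nu^{-2}+\nu/N)$.

We have $f_N^\flat(x)=f_N^J(x)+\min_iA_i$, where
$$A_i=\sum_{l\ne0}f_N^J(x+l\nu U_i)\ge0 .$$
Given the sample, the $A_i$ are independent, with mean
$$\int f_N^J(x+y)\sum_{l\ge1:\ l\nu\le|y|\le2l\nu}\frac1{l\nu}\;dy\le\frac2\nu .$$
The inequality holds because the largest index in the inner sum is at most twice the smallest, and $f_N^J$ is a density. By Markov's inequality,
$$\mathbf P\big[\min_iA_i>z\big]\le\Big(\frac2{\nu z}\Big)^3,\qquad z>0.\tag{5.3}$$
Hence $\mathbf E(\min_iA_i)^2\le12\nu^{-2}$, which proves the bound on $R'(f_N^\flat)$.

For the almost sure statement, Bernstein's inequality gives, with some $c>0$,
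$$\mathbf P\big[|f_N^J(x)-\mathbf Ef_N^J(x)|>z\big]\le2\exp(-cNz^2/\nu),\qquad0<z\le1 .$$
Take for $z$ a large multiple of $N^{-1/3}(\log N)^{1/2}$. The Borel–Cantelli lemma shows that $f_N^J(x)$ converges to $f(x)$ at the stated rate.

It remains to treat $\min_iA_i$. Let $A_i^{(j)}$ be formed like $A_i$, with $\nu=2^j$, from the first $8^{j+1}$ observations. All summands are nonnegative, so $A_i\le8A_i^{(j)}$ for $8^j\le N<8^{j+1}$. By (5.3),
$$\mathbf P\big[\min_iA_i^{(j)}>j^{1/2}2^{-j}\big]\le8j^{-3/2}.$$
This is summable in $j$, and a second use of the Borel–Cantelli lemma completes the proof. ∎

Thus the rate of strong consistency proved for $f_N^\#$ in [18] is available, under the same hypothesis and with no knowledge of the support, from $O(N^{2/3})$ sample Fourier coefficients. We do not claim that this number is the least possible for nonlinear estimators.
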